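# The core of a diffuse measure has a continuous density

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel of Bubeck, Eldan and Lee for bandit convex optimization is modelled on the *core* of a measure $p$ on $\mathbb R^n$, a generalized Bernoulli convolution with parameter $\lambda$. We ask for which $\lambda$ the core is smooth for all $p$ at once. We assume only that $p$ has compact support and gives no mass to hyperplanes, so $p$ may have dimension zero. For every $\lambda$, the core gives mass at most $r^{n-o(1)}$ to every ball of radius $r$. Outside one parameter set of Hausdorff dimension zero, independent of $n$ and $p$, its Fourier transform lies in $L^s$ for all $s>0$, so it has a continuous density. We determine the algebraic exceptions to this integrability exactly: they are the $\lambda$ for which $1/(1-\lambda)$ is a Pisot or Salem number.

## 1 Introduction

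Random geometric series have been studied since Jessen and Wintner (1935) and Erdős (1939), mostly with random signs as coefficients. Bubeck, Eldan and Lee (2016) met a more general version in bandit convex optimization. Their ideal kernel is built from the *core* of a probability measure $p$ on $\mathbb R^n$, which is the law $c$ of
$$Z=\lambda\sum_{k\ge0}(1-\lambda)^kX_k,\qquad X_0,X_1,\dots\ \text{i.i.d. with law } p.$$
This kernel is usable only when $c$ is smooth. They bypass the difficulty with a Gaussian substitute, and they suggest randomizing $\lambda$ to avoid arithmetic obstructions.

Their setting reverses the usual order of quantifiers. The classical theory fixes $p$ and varies $\lambda$. A bandit algorithm fixes $\lambda$ first, and the adversary then shapes $p$. So we ask:

> For which $\lambda$ is the core smooth for all $p$ at once?

Section 1.1 states the answer and Section 1.2 outlines the proof. Sections 1.3 and 1.4 discuss related work and open problems.

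### 1.1 Cores of diffuse measures

Let $\lambda\in(0,1)$ and put $\theta=1/(1-\lambda)$. We call a compactly supported probability measure *diffuse* if it gives mass zero to every affine hyperplane. For $n=1$ this means that it has no atoms.

An algebraic integer $\theta>1$ is *Pisot* if its other conjugates lie in the open unit disc. It is *Salem* if they lie in the closed disc and at least one has modulus one.

**Theorem 1.** *There is a set $E\subset(1,\infty)$ of Hausdorff dimension zero, whose only algebraic elements are the Pisot and Salem numbers, with the following property. If $\theta\notin E$, then for every $n$ and every diffuse $p$ on $\mathbb R^n$,*
$$\int_{\mathbb R^n}|\hat c(\xi)|^s\,d\xi<\infty\qquad\text{for all } s>0 .$$
*In particular, $c$ has a continuous density.*

The parameter $\lambda$ need not be small, and it need not depend on $n$. A slightly weaker conclusion holds with no exceptions.

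**Theorem 2.** *Let $\lambda\in(0,1)$ be arbitrary and let $p$ be diffuse. For all $s,\epsilon>0$ there is $C$ such that, for all $R\ge1$, $r\le1$ and $x\in\mathbb R^n$,*
$$\int_{|\xi|\le R}|\hat c(\xi)|^s\,d\xi\le CR^{\epsilon}\qquad\text{and}\qquad c(B(x,r))\le Cr^{n-\epsilon}.$$

**Corollary 3.** *For $\lambda$ outside a set of dimension zero, every diffuse measure has a core with a Hölder continuous density. Moreover, for some universal $a_0>0$ and almost every $\lambda\le1/2$, all these densities, in all dimensions, have $\lfloor a_0/\lambda\rfloor$ continuous derivatives.*

The next result shows that the hypotheses are needed.

**Theorem 4.**

1. *If $p$ gives a hyperplane mass larger than $1-\lambda$, then the ball estimate of Theorem 2 fails.*
2. *If $\theta$ is Pisot, then some diffuse $p$ has a singular core.*
3. *If $\theta$ is Salem, then $\hat c\notin L^s$ for some diffuse $p$ and some $s>0$.*

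Two characterizations follow. A compactly supported $p$ is diffuse if and only if its core has a bounded density for almost every $\lambda$. For rational $\lambda$, every diffuse measure has an absolutely continuous core if and only if $1/(1-\lambda)$ is not an integer.

### 1.2 Contributions

Think of a frequency $\xi=\theta^Ny$ as the endpoint of a trajectory $(\theta^ky)_{k\le N}$. The trajectory pays $-\log|\hat p(\theta^ky)|$ at time $k$. We need to show that few trajectories are cheap.

#### 1.2.1 Pinning by a martingale

Conditioning $e^{2\pi i\xi\cdot X}$ on the dyadic cube containing $X$ gives a bounded martingale, so most of its increments are tiny. Where the martingale is stable and not too small, the phases of $n+1$ subcubes are tied together. If these subcubes are affinely independent, two nearby trajectories cannot separate at that time. This argument does not depend on how small or flat the resulting simplex is, which is why $p$ may have dimension zero.

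#### 1.2.2 Choosing the scale

Different simplices work at different times, and switching between them is expensive. An energy increment argument in two parameters, the dyadic level and the length of a time window, finds long windows on which a single simplex works. This gives Theorem 2.

#### 1.2.3 Encoding the separation times

For Theorem 1 we must count trajectories of total cost $T$ over a horizon much longer than $T$. Their separations are rare, but we must also specify when they occur. Under a Diophantine condition on $\theta$, a separation leaves a trace at every later time scale. A tree count then shows that all the separation times can be described with $o(T)$ bits.

### 1.3 Related work

For random signs, Erdős (1939) proved singularity at Pisot numbers. Solomyak (1995) proved absolute continuity for almost every $\theta\in(1,2)$, and Shmerkin (2014) reduced the exceptions to a set of dimension zero. Shmerkin (2019) obtained ball estimates like those of Theorem 2 under exponential separation.

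Varjú (2019) proved absolute continuity for explicit algebraic parameters. Kittle and Kogler (2026b) obtain continuous densities, for example for $\lambda=1/m$ with $m\ge588$. The preprint arXiv:2612.39357 gives absolute continuity and integrability criteria for algebraic non-Salem $\theta\in(1,2)$, and OpenAI (2026b) reports singular examples at non-Pisot parameters. All of these results concern finitely supported $p$.

The closest work on uncountable digit sets is that of Hochman (2016). He conjectured that the attractor of an uncountable compact family of contracting similarities of the line is a point or has dimension one. He proved this for families of positive dimension. He also derived it from the exact overlaps conjecture, which has since been proved (OpenAI, 2026a; Kittle and Kogler, 2026a). For $n=1$ this gives the dimension of the support of $c$. Theorems 1 and 2 control $c$ itself, at every point and in every dimension.

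In probability, cores are known as $b$-decomposable laws. Watanabe (2012) observed that the exceptional set in the Fourier decay theorem of Erdős and Kahane does not depend on the digits. Corollary 3 combines this decay with full dimension, as in Shmerkin (2014).

For self-similar measures, Kaufman (1984) and Tsujii (2015) show that $\{|\xi|\le R:|\hat c(\xi)|\ge R^{-A}\}$ has measure at most $R^\epsilon$ when $A$ is small in terms of $\epsilon$. For diffuse digits, Theorem 2 gives this for every $A$.

Our scale selection follows the pattern of strong regularity lemmas. Our use of the Subspace Theorem follows the line of Mahler (1957) and Corvaja and Zannier (2004).

### 1.4 Open problems

We do not determine which Salem numbers admit a singular diffuse core. We conjecture that the conclusion of Theorem 1 holds for every transcendental $\theta$. However, verifying our Diophantine condition for all of them would answer the old question of whether $t\theta^k$, with $t\neq0$, can tend to zero modulo one for transcendental $\theta$.

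Our constants depend on $p$, and we claim no new regret bound. Controlling the variance of the exact kernel would require uniform estimates, and also lower bounds on the density.

## 2 Large values of the Fourier transform

Until Section 6, $p$ is diffuse and $X\sim p$. We write $|\cdot|$ for the sup norm, $\|\cdot\|$ for the corresponding distance to the integer lattice, and $e(t)=e^{2\pi it}$. Constants in $O(\cdot)$ depend only on $n$ and $\theta$. An *$\ell$-block* is an interval of integer times $(a,a+\ell]$ with $\ell\mid a$. We often use that a set of diameter at most $Kr$ splits into $\lceil K\rceil^n$ sets of diameter at most $r$.

It suffices to study the law $\nu$ of $Z/\lambda$. Put $F(\xi)=|\mathbb E\,e(\xi\cdot X)|$, so that $|\hat\nu(\xi)|=\prod_{k\ge0}F(\theta^{-k}\xi)$. The *cost* of $y\in\mathbb R^n$ on a set $W$ of times is
$$S_W(y)=-\sum_{k\in W}\log F(\theta^ky),$$
and we abbreviate $S_N=S_{(0,N]}$. Then
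$$|\hat\nu(\theta^Ny)|\le e^{-S_N(y)},\qquad \sum_{k=1}^N\big(1-F(\theta^ky)^2\big)\le2S_N(y).\tag{1}$$

Call $Y\subset\mathbb R^n$ an *$(N,T)$-family* if its diameter is at most $1$, its points are more than $\theta^{-N}$ apart, and $S_N\le T$ on $Y$. Let $\mathcal N(N,T)$ be the largest size of such a family. Taking maximal separated subsets gives
$$\mathrm{Vol}\{|\xi|\le\theta^N/2:\ |\hat\nu(\xi)|\ge e^{-T}\}\le2^n\mathcal N(N,T),\tag{2}$$
$$\mathcal N(N+q,T)\le\lceil2\theta^q\rceil^n\,\mathcal N(N,T).\tag{3}$$

We call $\theta$ *restless* if there are $\rho>0$ and an integer $\Lambda\ge2$ such that
$$\min_{1\le t\le\theta}\#\{k\in(g,\Lambda g]:\|t\theta^k\|\ge\rho\}\to\infty\qquad\text{as } g\to\infty.\tag{4}$$
Shifting $k$ by a bounded amount shows that (4) then holds uniformly for $1/2\le|t|\le\theta$.

The analysis has two main steps.

**Proposition 1.** *For every $\theta>1$ and $A>0$, we have $\log\mathcal N(N,AN)=o(N)$ as $N\to\infty$.*

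**Proposition 2.** *If $\theta$ is restless, then $\sup_N\log\mathcal N(N,T)=o(T)$ as $T\to\infty$.*

We first deduce the main results from them.

**Proof of Theorem 1.** Let $E$ be the set of numbers that are not restless. By Lemmas 3 and 4 in Section 7, it has dimension zero and its algebraic elements are Pisot or Salem. For $\theta\notin E$, let $N\to\infty$ in (2). We get $\mathrm{Vol}\{|\hat\nu|\ge e^{-T}\}\le e^{o(T)}$, so $\hat\nu\in L^s$ for every $s>0$. Fourier inversion gives the continuous density. ∎

**Proof of Theorem 2.** Take $A=n\log\theta/s$. By (2) and Proposition 1,
$$\int_{|\xi|\le\theta^N/2}|\hat\nu|^s\le\theta^{nN}e^{-sAN}+2^n\mathcal N(N,AN)=e^{o(N)}.$$
The ball estimate follows from Esseen's inequality $\nu(B(x,r))\le C_nr^n\int_{|\xi|\le1/r}|\hat\nu|$. ∎

**Proof of Corollary 3.** Suppose that $\theta^j$ belongs to the set $G_q$ of Lemma 3. Splitting $k$ into residue classes modulo $j$ gives, for all $t\ne0$,
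$$\sum_{k\ge0}\|\theta^{-k}t\|^2\ge \frac{\log|t|}{q^3\log\theta}-C.$$
Let $X'$ be an independent copy of $X$. Then
$$-\log F(\xi)\ge\tfrac12(1-F(\xi)^2)\ge4\,\mathbb E\|\xi\cdot(X-X')\|^2.$$
By diffuseness and compactness of the sphere, there is $a>0$ such that $\mathbb P(|\xi\cdot(X-X')|\ge a|\xi|)\ge1/2$ for all $\xi$. Hence $|\hat\nu(\xi)|\le C'|\xi|^{-\alpha}$ with $\alpha=2/(q^3\log\theta)$.

Now write $|\hat\nu|=|\hat\nu|^{1-s}|\hat\nu|^s$ with $s$ small, and apply Theorem 2 on dyadic shells. This gives $\int|\xi|^\beta|\hat\nu|<\infty$ for $0\le\beta<\alpha$.

The first claim follows with $j=1$. For the second, fix $q$ such that $[2,4]\setminus G_q$ is null. Almost every $\theta\le2$ has a power in $[2,4]\cap G_q$, and then $\alpha\ge1/(q^3\lambda)$. ∎

## 3 Construction of frames

Let $Q_m(x)$ be the dyadic cube of side $2^{-m}$ containing $x$. On cubes of positive mass, define
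$$M_m(\xi,x)=\mathbb E\big[e(\xi\cdot X)\mid X\in Q_m(x)\big].$$
The sequence $(M_m(\xi,X))_m$ is a martingale bounded by $1$. Its mean has modulus $F(\xi)$, and its variance is at most $1-F(\xi)^2$.

Fix $\delta\in(0,1)$ and an integer $\ell\ge1$, and put $\gamma=\delta\theta^{-2\ell}/4$. A *tuple* consists of two levels $0\le m<m'$ and points $x_0,\dots,x_n$ in a common cube of level $m$, with $p(Q_{m'}(x_i))>0$ for all $i$. It defines the linear map
$$D\zeta=\big(\zeta\cdot(x_i-x_0)\big)_{1\le i\le n}.$$
The tuple is a *frame* if $|D\zeta|\ge2\pi n\gamma^{-1}2^{-m'}|\zeta|$ for all $\zeta$. In that case
$$2^{-m'}|\zeta|\le|D\zeta|\le n|\zeta|.\tag{5}$$

A time $k$ is *stable* for $y$ if
$$|M_{m'}(\theta^ky,x_i)-M_m(\theta^ky,x_0)|\le\gamma\qquad\text{for } 0\le i\le n.$$
It is *pinned* for $y$ if it is stable and $|M_m(\theta^ky,x_0)|\ge\delta$.

Given a frame, the *separation time* $\sigma(y,y')$ is the least integer $k$ with $\theta^k|D(y-y')|>1/2$. A set is *$k$-small* if all its separation times exceed $k$, that is, if its image under $D$ has diameter at most $\theta^{-k}/2$.

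**Lemma 1.** *Fix a frame. If $k$ is pinned for both $y$ and $y'$, then $\sigma(y,y')\notin(k,k+2\ell]$.*

**Proof.** Put $\xi=\theta^ky$, $\xi'=\theta^ky'$ and $\zeta=\xi-\xi'$. Assume $\sigma(y,y')>k$, so that $|D\zeta|\le1/2$. For $x\in Q_{m'}(x_i)$, the frame condition gives
$$|e(\zeta\cdot x)-e(\zeta\cdot x_i)|\le2\pi n2^{-m'}|\zeta|\le\gamma .$$
Thus $|M_{m'}(\xi,x_i)-e(\zeta\cdot x_i)M_{m'}(\xi',x_i)|\le\gamma$. By stability,
$$|M_m(\xi,x_0)-e(\zeta\cdot x_i)M_m(\xi',x_0)|\le3\gamma.$$
Comparing the indices $i$ and $0$ yields $\delta\,|e(\zeta\cdot(x_i-x_0))-1|\le6\gamma$. Since $|e(t)-1|\ge4|t|$ for $|t|\le1/2$, we get $|D\zeta|\le2\gamma/\delta=\theta^{-2\ell}/2$. ∎

**Lemma 2.** *Given $\delta$, $\ell$, $\kappa>0$ and a level $m_-$, there are a level $m_+$ and a random tuple with $m_-\le m<m'\le m_+$ such that:*

1. *conditionally on $(m,m')$, each $x_i$ has law $p$;*
2. *the tuple is a frame with probability at least $1-\kappa$;*
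3. *for all $y$ and $k$, the time $k$ is unstable for $y$ with probability at most $\kappa(1-F(\theta^ky)^2)$.*

**Proof.** For a fixed $m$, draw $x_0\sim p$, and then draw $x_1,\dots,x_n$ independently from $p$ conditioned on $Q_m(x_0)$. Since $p$ is diffuse, $D$ is almost surely invertible. So there is $f(m)>m$ such that the choice $m'=f(m)$ gives a frame with probability at least $1-\kappa$.

Let $I\ge(n+1)/(\kappa\gamma^2)$ be an integer. Choose $m$ uniformly among the first $I$ terms of $m_-,f(m_-),f(f(m_-)),\dots$, and let $m_+$ be the next term. By orthogonality of martingale increments,
$$\mathbb E|M_{m'}(\xi,x_i)-M_m(\xi,x_i)|^2\le\frac{1-F(\xi)^2}{I}.$$
Since $M_m(\xi,x_i)=M_m(\xi,x_0)$, Chebyshev's inequality and a union bound give the last claim. ∎

## 4 The case of an arbitrary parameter

In this section we prove Proposition 1.

### 4.1 Parameter values

Fix $\epsilon\in(0,1/2)$, and put $\delta=\frac14e^{-2A/\epsilon}$ and $J=\lceil2\epsilon^{-2}\delta^{-2}\rceil$. Let $m_1=0$, and choose $\ell_1$ so that $\log(\ell+1)\le\epsilon\ell$ for all $\ell\ge\ell_1$.

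For $j=1,\dots,J$, apply Lemma 2 with $\ell=\ell_j$, $\kappa=\epsilon^2\delta/(2\ell_j)$ and $m_-=m_j$. This gives the $j$-th random tuple and a level $m_{j+1}=m_+$. Then choose a multiple $\ell_{j+1}$ of $\ell_j$ with
$$\ell_j+m_{j+1}+\log(2/\delta)\le\epsilon\ell_{j+1}.\tag{6}$$

Let $N$ be a multiple of $\ell_{J+1}$, and let $Y$ be an $(N,2AN)$-family. By (3), it suffices to prove that $|Y|\le Je^{O(\epsilon N)}$. All blocks below lie in $(0,N]$.

### 4.2 Choosing the frames

Fix $y\in Y$. For a block $W$, put
$$V_m(W,x)=\max_{k\in W}|M_m(\theta^ky,x)|.$$
Let $\Phi(\ell,m)\in[0,1]$ be the average of $\mathbb E\,V_m(W,X)$ over the $\ell$-blocks $W$. It is nondecreasing in $m$, because $V_m(W,X)$ is a submartingale. It is also nondecreasing along $\ell_1,\ell_2,\dots$, because the blocks are nested. Hence some $j\le J$ satisfies
$$\Phi(\ell_{j+1},m_{j+1})-\Phi(\ell_j,m_j)\le1/J.$$
Losing a factor $J$ in $|Y|$, we assume that $j$ is the same for all $y$. Write $\ell=\ell_j$ and $L=\ell_{j+1}$, and draw the $j$-th random tuple. By monotonicity, $\Phi(L,m)-\Phi(\ell,m)\le1/J$ for every possible value of $m$.

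Let $W$ be an $L$-block. Call an $\ell$-block $W'\subset W$ *defective* if it contains an unstable time, or if $V_m(W',x_0)<V_m(W,x_0)-\delta$. Let $\Delta(W)$ be the proportion of defective $\ell$-blocks in $W$. By Markov's inequality and Lemma 2, the average of $\mathbb E\Delta(W)$ over $W$ is at most
$$\ell\kappa+\frac1{\delta J}\le\epsilon^2\delta.$$
So $\mathbb E\Delta(W)\le\epsilon\delta$ for all but a proportion $\epsilon$ of the blocks $W$. Also, since $S_N(y)\le2AN$, all but a proportion $\epsilon$ of them contain a time $k$ with $F(\theta^ky)\ge4\delta$.

Suppose that $W$ has both properties. Then $\mathbb P(\Delta(W)>\epsilon)\le\delta$. Moreover $\mathbb E\,V_m(W,x_0)\ge4\delta$, so $\mathbb P(V_m(W,x_0)\ge2\delta)\ge2\delta$. Therefore, with probability at least $\delta-\kappa\ge\delta/2$, the tuple is a frame and all but a proportion $\epsilon$ of the $\ell$-blocks in $W$ contain a pinned time. When this happens we say that the tuple *serves* $y$ on $W$.

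Now draw an independent tuple for each $L$-block. Each $y$ is served on a proportion at least $1-2\epsilon$ of the $L$-blocks with probability at least $(\delta/2)^{N/L}\ge e^{-\epsilon N}$. Fix tuples for which this holds for a proportion at least $e^{-\epsilon N}$ of $Y$, and discard the other points.

Finally, for each remaining $y$, label every $\ell$-block by its first pinned time, or by "none". There are at most $(\ell+1)^{N/\ell}\le e^{\epsilon N}$ labellings. Keep the most common one. We obtain a set $Y'$ with $|Y|\le Je^{2\epsilon N}|Y'|$ whose points share their labels, and hence their served blocks.

### 4.3 Counting

Let $W=(b,b+L]$ be served, and consider a subset of $Y'$ of diameter at most $\theta^{-b}$. By (5), it splits into $(2n)^n$ sets that are $b$-small for the frame of $W$.

We move through the $\ell$-blocks $(a,a+\ell]$ of $W$. An $a$-small set always splits into $\lceil\theta^\ell\rceil^n$ sets that are $(a+\ell)$-small. If the preceding $\ell$-block lies in $W$ and is labelled by a pinned time, Lemma 1 shows that no splitting is needed. So we split at most $1+\epsilon L/\ell$ times.

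At the end, (5) lets us split each $(b+L)$-small set into $2^{nm'}$ sets of diameter at most $\theta^{-b-L}$. By (6), the total number of pieces is $e^{O(\epsilon L)}$.

On an unserved block we use the trivial bound $\lceil\theta^L\rceil^n$. There are at most $2\epsilon N/L$ such blocks. Altogether, $Y'$ splits into $e^{O(\epsilon N)}$ sets of diameter at most $\theta^{-N}$, and each contains at most one point. This proves Proposition 1. ∎

## 5 The case of a restless parameter

In this section we prove Proposition 2. Let $\rho$ and $\Lambda$ be as in (4).

### 5.1 Parameter values

Fix $\epsilon\in(0,1/8)$, and put $J=\lceil1/\epsilon\rceil$ and $B=2\Lambda^2$. Let $g_0\ge B$ be a power of $B$ such that
$$\#\{k\in(g,\Lambda g]:\|t\theta^k\|\ge\rho\}\ge J\qquad\text{whenever } g\ge g_0 \text{ and } \tfrac12\le|t|\le\theta.\tag{7}$$
Let $m_1=0$, and choose $\ell_1$ so that
$$\log(\ell g_0)\le\epsilon\ell\qquad\text{for all }\ell\ge\ell_1.\tag{8}$$
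For $j=1,\dots,J$, apply Lemma 2 with $\delta=1/2$, $\ell=\ell_j$, $\kappa=\epsilon/\ell_j$ and $m_-=m_j$. This gives the $j$-th random tuple and a level $m_{j+1}$. By Proposition 1, there is a multiple $\ell_{j+1}$ of $\ell_j$ with
$$\ell_j+m_{j+1}+\log\mathcal N(\ell_{j+1},\ell_{j+1}/\epsilon)\le\epsilon\ell_{j+1}.\tag{9}$$

Let $T\ge\ell_{J+1}/\epsilon$, let $N$ be a multiple of $\ell_{J+1}$, and let $Y$ be an $(N,T)$-family. By (3), it suffices to show that $|Y|\le Ce^{O(\epsilon T)}$ with $C$ independent of $N$ and $T$. We may therefore shrink $Y$ by any factor independent of $N$ and $T$.

### 5.2 Choosing one frame

Fix $y\in Y$ and let $x_0\sim p$. Call $k\in(0,N]$ *noisy* if $\inf_m|M_m(\theta^ky,x_0)|<1/2$. We have
$$\mathbb P(k\text{ is noisy})\le16\big(1-F(\theta^ky)^2\big).$$
This follows from the martingale maximal inequality when $F(\theta^ky)\ge3/4$, and it is trivial otherwise. By (1), the expected number of noisy times is at most $32T$.

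Let $U_j$ be the union of all $\ell_i$-blocks, for $j\le i\le J+1$, in which at least half of the times are noisy. The sets $U_j$ decrease with $j$. Considering maximal blocks gives $\mathbb E|U_1|\le64T$. Hence
$$\mathbb E|U_j\setminus U_{j+1}|\le64\epsilon T$$
for some $j\le J$. We may assume that $j$ is the same for all $y$. Write $\ell=\ell_j$ and $L=\ell_{j+1}$, and draw the $j$-th random tuple.

We use the following terms, all relative to $y$.

- An $\ell$-block is *safe* if the preceding $\ell$-block is disjoint from $U_j$ and contains no unstable time. The first block is unsafe.
- An $L$-block $W$ is *hot* if $W\subset U_{j+1}$ and $S_W(y)\le L/\epsilon$.
- An $\ell$-block is *lost* if it is unsafe and lies in no hot block.
- A time $k\in(0,N]$ is a *kick* if $\|\theta^kDy\|\ge\rho/4$. It is a *strong kick* if $\|\theta^kDy\|\ge\rho/2$.

More than half of the times in the block preceding a safe block are pinned. So if a block is safe for two points, they share a pinned time in the preceding block. When the tuple is a frame, Lemma 1 gives:
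$$\text{two points cannot separate in a block that is safe for both.}\tag{10}$$

The $L$-blocks of cost above $L/\epsilon$ have total length at most $\epsilon T$. The set $(U_{j+1}+\ell)\setminus U_{j+1}$ has size at most $(\ell/L)|U_1|$. Thus the lost blocks have total length at most
$$\ell+|U_j\setminus U_{j+1}|+\ell\,\#\{\text{unstable times}\}+\frac\ell L|U_1|+\epsilon T,$$
and this has expectation $O(\epsilon T)$. It follows that the hot and unsafe blocks have expected total length $O(T)$.

Since $x_i$ and $x_0$ both have law $p$,
$$16\,\mathbb E\|\xi\cdot(x_i-x_0)\|^2\le\mathbb E|e(\xi\cdot x_i)-e(\xi\cdot x_0)|^2\le4(1-F(\xi)^2).$$
So the expected number of kicks is $O(T)$.

By Markov's inequality, with probability at least $1/2$ the tuple is a frame and
$$\text{lost length}=O(\epsilon T),\qquad\text{hot or unsafe length}=O(T),\qquad\#\text{kicks}=O(T).\tag{11}$$
Fix a frame for which (11) holds for at least half of $Y$, and discard the other points. By (5), we may shrink $Y$ further so that all its separation times lie in $(0,N]$.

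### 5.3 The encoding

We describe each $y\in Y$ by a sequence of positive integers. The decoder knows the set $Y$ and the frame. All partitions and tie-breaking rules below are fixed in advance.

The encoding proceeds in rounds. Its state is a multiple $t$ of $\ell$ together with a $t$-small set $P\subset Y$ containing $y$. Initially $t=0$ and $P=Y$.

Let $y^*$ be the element of $P$ whose first unsafe block after time $t$ comes last, where having no such block counts as last. If $y=y^*$, stop. Otherwise let $\sigma=\sigma(y,y^*)>t$, and let $(a,a+\ell]$ be the block containing $\sigma$. By (10) and the choice of $y^*$,
$$y\text{ has an unsafe block inside }(t,a+\ell].\tag{12}$$

**Recording $\sigma$.** Let $t=k_0<k_1<k_2<\cdots$ list $t$, the strong kicks of $y^*$ after $t$, and $N+1$. Define $i$ and $u$ by
$$k_i<\sigma\le k_{i+1},\qquad u=\min(\sigma-k_i,\ k_{i+1}-\sigma).$$
Record $i+1$, $u+1$, and which of the two terms attains the minimum. These data determine $\sigma$.

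**Updating the state.** The decoder now knows that $y$ belongs to
$$P'=\{y'\in P:|D(y'-y^*)|\le\theta^{-a}/2\}.$$
There are three cases.

1. *The block $(a,a+\ell]$ is safe for $y$.* Keep the points of $P'$ for which it is safe, and split them into $2^n$ sets that are $a$-small. By (10), these sets are $(a+\ell)$-small. The new time is $a+\ell$.

2. *The block is lost.* Split $P'$ into $e^{O(\ell)}$ sets that are $(a+\ell)$-small. The new time is $a+\ell$.

3. *The block is unsafe and lies in a hot block $W=(b,b+L]$.* Keep the points of $P'$ with $S_W\le L/\epsilon$. By (5), they split into $2^{nm'}$ sets of diameter at most $\theta^{-b}$. Since $S_W(y')=S_L(\theta^by')$, each of these splits into $\mathcal N(L,L/\epsilon)$ sets of diameter at most $2\theta^{-b-L}$. Using (5) once more, and then (9), we obtain $e^{O(\epsilon L)}$ sets that are $(b+L)$-small. The new time is $b+L$.

Record the case and the index of the piece containing $y$. This piece is the new $P$.

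By (11) and (12), the number $r$ of rounds is $O(T/\ell)$. The record consists of $5r$ positive integers. It determines $y$, because the decoder can replay the rounds and output the final $y^*$.

### 5.4 Final count

We show that the logarithms of the recorded integers sum to $O(\epsilon T)$. The entries recording a side or a case contribute $O(r)=O(\epsilon T)$.

**The pieces.** Each lost or hot block is used in at most one round. By (11), the indices of the pieces contribute $O(r+\epsilon T)=O(\epsilon T)$.

**The integers $i$.** We have $\theta^k|D(y-y^*)|\le\theta^{k-\sigma+1}/2$. So all but $O(1)$ of the strong kicks of $y^*$ in $(t,\sigma)$ are kicks of $y$. These intervals are disjoint for different rounds, and hence $\sum(i+1)=O(T)$. Using $\log x\le\log\ell+x/\ell$ and (8), we get
$$\sum\log(i+1)\le r\log\ell+O(T/\ell)=O(\epsilon T).$$

**The integers $u$.** This is the only place where we use that $\theta$ is restless. Let $\Sigma$ consist of the $r$ recorded separation times and every $J$-th kick of $y$. Then $|\Sigma|=O(\epsilon T)$.

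For $g$ a power of $B$, call a $Bg$-block *branching* if $\Sigma$ meets at least two of its $g$-blocks. The blocks that meet $\Sigma$ form a tree with $|\Sigma|$ leaves. So there are at most $|\Sigma|$ branching blocks over all scales.

Consider a round, and a power $g\ge g_0$ of $B$ with $Bg<u$. Some coordinate of $\theta^\sigma D(y-y^*)$ has modulus in $(1/2,\theta/2]$. By (7), each of the intervals
$$(\sigma+g,\ \sigma+\Lambda g]\qquad\text{and}\qquad(\sigma+2\Lambda g,\ \sigma+Bg]$$
contains at least $J$ times $k$ with $\|\theta^kD(y-y^*)\|\ge\rho$. These times lie strictly between $k_i$ and $k_{i+1}$, so they are not strong kicks of $y^*$. They are therefore kicks of $y$, and both intervals meet $\Sigma$.

Together with $\sigma$, this gives three points of $\Sigma$ in $[\sigma,\sigma+Bg]$ at mutual distances greater than $g$. Two of them lie in the same $Bg$-block, which is thus branching.

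A given $Bg$-block arises in this way from at most two rounds. Indeed, it confines $\sigma$ to a half-open interval of length $2Bg$, while $\sigma$ exceeds all earlier separation times by at least $u>Bg$. So there are at most $2|\Sigma|$ pairs consisting of a round and such a $g$.

A round with $u\ge1$ contributes at least $\log_B(u/g_0)-1$ pairs. With (8), this gives
$$\sum\log(u+1)=O(|\Sigma|+r\log g_0)=O(\epsilon T).$$

Finally, the number of sequences of $q$ positive integers whose logarithms sum to at most $H$ is at most
$$e^{2H}\Big(\sum_{k\ge1}k^{-2}\Big)^q\le e^{2H}2^q.$$
Here both $H$ and $q$ are $O(\epsilon T)$. So there are $e^{O(\epsilon T)}$ possible records, which proves Proposition 2. ∎

## 6 Counterexamples

We now prove Theorem 4. For the last two claims it suffices to take $n=1$. Indeed, a product of atomless measures is diffuse, and its core is the product of their cores.

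### 6.1 Hyperplanes

Suppose that a hyperplane $H$ has mass $w>1/\theta$. With probability $w^N$, the first $N$ digits lie in $H$, and then $Z$ is within $C\theta^{-N}$ of $H$. Hence some ball of radius $\theta^{-N}$ has mass at least a constant times $(w\theta)^N\theta^{-nN}$. This violates the ball estimate for small $\epsilon$.

### 6.2 Pisot numbers

We iterate the argument of Erdős (1939). Let $X=\sum_jb_j\theta^{-N_j}$, where the $b_j$ are independent Bernoulli variables with mean $1/3$ and the integers $N_j$ increase rapidly. Its law has no atoms. Let $\nu_J$ be the measure $\nu$ obtained when $X$ is truncated after $J$ terms.

Since $\theta$ is Pisot, $\|\theta^i\|$ decays geometrically as $|i|\to\infty$. So for every $k$,
$$|\hat\nu_J(\theta^k)|\ge\prod_{i\in\mathbb Z}\big|\tfrac23+\tfrac13e(\theta^i)\big|^J>0.$$
Thus $\nu_J$ is not absolutely continuous. By the law of pure types of Jessen and Wintner (1935), it is singular. So it is carried by an open set $O_J$ of length at most $2^{-J}$.

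If $N_{J+1}$ is large enough, then $\nu(O_J)\ge1-2^{-J}$ whatever the later terms are. With this inductive choice, $\nu$ is carried by the null set $\limsup_JO_J$.

### 6.3 Salem numbers

Let $\theta$ be a Salem number of degree $d$. For $\alpha\in\mathbb Z[\theta]$, let $\alpha^-$ be its image under $\theta\mapsto\theta^{-1}$. Let $|\alpha|_\circ$ be its largest modulus under the embeddings that send $\theta$ to the unit circle. Since traces are integers,
$$\|\alpha\theta^k\|\le|\alpha^-|\theta^{-k}+d\,|\alpha|_\circ\qquad(k\ge0).\tag{13}$$

We use a standard approximation fact. Prescribe a target and a radius at each of the $d$ embeddings, compatibly with complex conjugation. If the product of the radii is at least a constant $C_0(\theta)$, then some $\alpha\in\mathbb Z[\theta]$ meets all the targets within these radii. Indeed, after a volume-preserving rescaling that makes the radii equal, the Minkowski lattice has fixed covolume and no nonzero vector of sup norm below $1$. Its covering radius is therefore bounded.

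Consider the measures $q=\sum_{i=1}^mw_i\delta_{\alpha_i}$ such that:

- $m$ is large in terms of $\theta$, and $w_i\le2/m$;
- $\alpha_i\in\mathbb Z[\theta]\cap(0,1)$ and $|\alpha_i|_\circ\le1/m$;
- $\hat q(\theta^k)\ne0$ for all $k\in\mathbb Z$.

By the approximation fact and a generic choice of weights, they are weakly dense among probability measures on $[0,1]$.

Fix such a $q$. For large $N$, let $\tau=O(\log N)$ be the least integer with $\theta^\tau\ge C_0N^d$. The approximation fact gives $\beta_i\in\mathbb Z[\theta]$ with
$$|\beta_i|\le\theta^{-i\tau}/N,\qquad|\beta_i^-|\le\theta^{(i+1)\tau}/N,\qquad|\alpha_i+\beta_i|_\circ\le1/N.$$
Put $q_N=\sum_iw_i\delta_{\alpha_i+\beta_i}$, so that $q_N\to q$.

By (13), there is $k_0=k_0(q)$ such that, for large $N$,
$$\|(\alpha_i+\beta_i)\theta^k\|=\begin{cases}O(1/m)&\text{if } k_0\le k\le i\tau,\\ O(1/N)&\text{if } k\ge(i+1)\tau.\end{cases}$$
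At each time $k\ge k_0$, at most one atom falls outside these cases. Hence $1-|\hat q_N(\theta^k)|$ is $O(1/m)$ for $k\ge k_0$, and it is $O(1/N)$ for $k\ge(m+1)\tau$. The product of the factors with $k<k_0$ has a positive limit as $N\to\infty$. So for large $N$,
$$\prod_{k\le N}|\hat q_N(\theta^k)|>N^{-C},$$
where $C$ depends only on $\theta$.

For each $N_0$, the measures $p$ on $[0,1]$ with $|\hat\nu(\theta^N)|>N^{-C}$ for some $N\ge N_0$ therefore form a dense open set. The atomless measures form a dense $G_\delta$ set. By Baire's theorem, some atomless $p$ satisfies this inequality for infinitely many $N$.

Since $|\hat\nu(\theta^k)|$ is nonincreasing in $k$, we get $\sum_{k\ge0}|\hat\nu(\theta^k)|^s=\infty$ for $s<1/C$. The Plancherel–Pólya inequality states that, for every $s>0$, an entire function of exponential type in $L^s(\mathbb R)$ is $s$-summable on every uniformly separated set of reals. Hence $\hat\nu\notin L^s$. ∎

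## 7 Technical lemmas

The first lemma is the Erdős–Kahane estimate, as stated in Shmerkin (2014, Proposition 2.2).

**Lemma 3.** *Let $G_q$ be the set of $\theta>1$ such that*
$$\liminf_{N\to\infty}\frac1N\min_{1\le t\le\theta}\#\{0\le k<N:\|t\theta^k\|\ge1/q\}>1/q.$$
*For every compact interval $I\subset(1,\infty)$ there is $C$ such that $\dim_H(I\setminus G_q)\le C\log(Cq)/q$.*

Every $\theta\in G_q$ is restless, with $\rho=1/q$ and $\Lambda=2q$. So the numbers that are not restless form a set of dimension zero.

**Lemma 4.** *Every algebraic $\theta>1$ that is neither Pisot nor Salem is restless.*

We use the following consequence of the Subspace Theorem, due to Evertse (1984, Theorem 2); see also Evertse and Győry (2015, Chapter 6). Let $K$ be a number field, and let $S$ be a finite set of places containing the archimedean ones. Fix $w\in S$, $\eta>0$ and an integer $h$. Then there is $a>0$ such that all $S$-integers $x_0,\dots,x_h$ with no vanishing nonempty subsum satisfy
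$$|x_0+\dots+x_h|_w\prod_{i}\prod_{v\in S}|x_i|_v\ \ge\ a\,\max_i|x_i|_w\Big(\prod_{v\in S}\max_i|x_i|_v\Big)^{-\eta}.\tag{14}$$
Here the absolute values are normalized to satisfy the product formula.

**Proof of Lemma 4.** Let $K=\mathbb Q(\theta)$. Let $P(x)=\sum_{l=0}^dP_lx^l\in\mathbb Z[x]$ be the minimal polynomial of $\theta$, and put $Q(x)=P(x)/(x-\theta)=\sum_lQ_lx^l$. Choose $S$ so that $\theta$ is an $S$-unit and the $Q_l$ are $S$-integers.

By assumption, either $\theta$ is not an algebraic integer or it has another conjugate of modulus greater than $1$. So some $w\in S$, different from the given real place, has $|\theta|_w>1$.

Put $\rho=1/(1+\sum_l|P_l|)$. For $t\in[1,\theta]$, write $t\theta^k=a_k+\varepsilon_k$ with $a_k\in\mathbb Z$ and $|\varepsilon_k|\le1/2$. Define
$$z_k=\sum_lQ_la_{k+l},\qquad b_k=z_{k+1}-\theta z_k=\sum_lP_la_{k+l}=-\sum_lP_l\varepsilon_{k+l}.$$
The $b_k$ are bounded integers. Moreover, $b_k=0$ unless one of $|\varepsilon_k|,\dots,|\varepsilon_{k+d}|$ is at least $\rho$.

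At the given real place, $z_k=P'(\theta)t\theta^k+O(1)$. At every other place of $S$, the sequence $z_k$ is bounded. For finite places this holds because $a_k\in\mathbb Z$. For another embedding $\iota$, the polynomial $\iota Q$ vanishes at $\theta$, so $\iota z_k=-\sum_l\iota(Q_l)\varepsilon_{k+l}$. By the product formula, for large $g$,
$$\prod_{v\in S}|z_g|_v\le e^{Cg}\qquad\text{and}\qquad|z_g|_w\ge e^{-Cg},$$
where $C$ depends only on $\theta$.

Fix $\Lambda$ and suppose that (4) fails. Put $G=\Lambda g-d$. Then for infinitely many $g$, and suitable $t$, the right side of
$$z_G=\theta^{G-g}z_g+\sum_{g\le k<G}b_k\theta^{G-1-k}$$
has a bounded number of nonzero terms. At the given real place, the first term has order $\theta^G$, while the moduli of the others sum to $O(\theta^{G-g})$. So for large $g$, no subsum containing the first term vanishes.

Delete vanishing subsums until none remain, and apply (14). Its left side is at most a constant times $e^{Cg}$. The last product on its right side is at most $e^{CG}$, after increasing $C=C(\theta)$. We obtain
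$$|\theta|_w^{G-g}\le C'e^{2Cg+C\eta G},$$
with $C'$ independent of $g$. If $\eta$ is small and $\Lambda$ is large, both in terms of $\theta$ alone, this fails as $g\to\infty$. Hence (4) holds for such $\Lambda$. ∎

## References

- *Absolute continuity and sharp integrability thresholds for algebraic Bernoulli convolutions outside the Salem case* (2026). arXiv:2612.39357.
- S. Bubeck, R. Eldan and Y. T. Lee (2016). Kernel-based methods for bandit convex optimization. arXiv:1607.03084.
- P. Corvaja and U. Zannier (2004). On the rational approximations to the powers of an algebraic number. *Acta Math.* 193.
- P. Erdős (1939). On a family of symmetric Bernoulli convolutions. *Amer. J. Math.* 61.
- J.-H. Evertse (1984). On sums of $S$-units and linear recurrences. *Compositio Math.* 53.
- J.-H. Evertse and K. Győry (2015). *Unit Equations in Diophantine Number Theory.* Cambridge University Press.
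- M. Hochman (2016). Some problems on the boundary of fractal geometry and additive combinatorics. arXiv:1608.02711.
- B. Jessen and A. Wintner (1935). Distribution functions and the Riemann zeta function. *Trans. Amer. Math. Soc.* 38.
- R. Kaufman (1984). On Bernoulli convolutions. *Contemp. Math.* 26.
- S. Kittle and C. Kogler (2026a). The exact overlaps conjecture for self-similar measures on the real line. arXiv:2610.10511.
- S. Kittle and C. Kogler (2026b). On $L^p$ density of self-similar measures and Bernoulli convolutions. arXiv:2611.17277.
- K. Mahler (1957). On the fractional parts of the powers of a rational number II. *Mathematika* 4.
- OpenAI (2026a). The entropy-rate dimension formula for self-similar measures on the line. Preprint, github.com/openai/math.
- OpenAI (2026b). Arithmetic classification and non-Pisot singularity for Bernoulli convolutions. Preprint, github.com/openai/math.
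- P. Shmerkin (2014). On the exceptional set for absolute continuity of Bernoulli convolutions. *Geom. Funct. Anal.* 24. arXiv:1303.3992.
- P. Shmerkin (2019). On Furstenberg's intersection conjecture, self-similar measures, and the $L^q$ norms of convolutions. *Ann. of Math.* 189.
- B. Solomyak (1995). On the random series $\sum\pm\lambda^n$ (an Erdős problem). *Ann. of Math.* 142.
- M. Tsujii (2015). On the Fourier transforms of self-similar measures. *Dyn. Syst.* 30.
- P. Varjú (2019). Absolute continuity of Bernoulli convolutions for algebraic parameters. *J. Amer. Math. Soc.* 32.
- T. Watanabe (2012). Asymptotic properties of Fourier transforms of $b$-decomposable distributions. *J. Fourier Anal. Appl.* 18.
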